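\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bp}{\boldsymbol{p}}

\begin{document}

\title{Minimax Target Tracking With Short Messages in Large UAV Formations Under Worst-Case Static Occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately $N$ unmanned aerial vehicles (UAVs) on given flight paths can localize a maneuvering target when unknown obstacles interrupt both sight lines and links. The network is undirected, is connected at every step, and can be flooded in $D$ steps. Messages have $b$ bits. Throughout any $g$ consecutive steps, at least $n$ UAVs see the target with Gaussian noise of level $\sigma$. The target's acceleration is at most $a$, with time counted in steps. Suppose that $N$ exceeds an explicit polynomial threshold, $D\ge16\log^2N$, $b$ is at least logarithmic, and the formation radius is no smaller than the error. Then the minimax error over all distributed filters is, up to logarithmic factors,
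\[
aD^2+a^{\frac15}\Big(\frac{\sigma^2}{n}\Big)^{\frac25}+a^{\frac15}\Big(\frac{\sigma^2D}{bg}\Big)^{\frac25}+\Big(\frac{a\sigma^2D}{b}\Big)^{\frac13}.
\]
The last two terms do not decrease with $n$. A filter that only relays local averages attains this error without external localization. The lower bound needs no adversary that reacts to the messages: many small fixed obstacles inside a rotating, evenly spaced formation suffice. The same construction applies when every UAV measures a stationary target once. Reaching centralized accuracy with $N^{o(1)}$-bit messages then takes at least $N^{1/2-o(1)}$ steps in the worst case, although flooding takes $O(\log^2N)$.
\end{abstract}

\section{INTRODUCTION}

A team of unmanned aerial vehicles (UAVs) that encloses a target is expected to have two advantages over a single vehicle. Some members keep the target in view while others are occluded, and their measurements can be fused into a better estimate. Liu \emph{et al.} \cite{source} pursue both advantages without external localization. Their formation rotates, which excites a range-based estimator of relative positions \cite{nguyen}. These positions in turn align the data of a distributed Kalman filter (DKF) \cite{olfati}. Their tracking bound depends on the target's maximum acceleration and on an estimation error level, which is assumed rather than derived. The communication graph is fixed, there and in the later work \cite{usv}.

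Obstacles that hide the target can also cut links, and a rotating formation meets different obstacles at every step. A UAV then cannot tell how much of one neighbor's message is already contained in another's. Covariance intersection \cite{julier}, consensus on information \cite{battistelli}, and duplicate-insensitive summaries \cite{nath} are designed to tolerate this double counting. The question studied here is how much of the accuracy of $n$ sensors \emph{any} rule with short messages can retain.

Earlier limits do not answer it. Weighted averaging is nearly optimal when the data of meeting sensors are independent \cite{feinerman}, which excludes double counting. The bound in \cite{olshevsky} concerns updates of a single stored number, and \cite{xu} concerns fixed networks with limited capacity. The closest results are polynomial lower bounds for sums and related functions. They hold in directed networks \cite{kuhnoshman}, under node failures \cite{chen}, and in dynamic networks with unknown flooding time \cite{yu,jahja}, where \cite{jahja} treats schedules fixed in advance. However, a filter need not compute any prescribed function. It may reweight or discard data, so a different argument is needed to bound its error.

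This paper constructs a random schedule in which each new message is mixed with recycled messages that look like it. Several ingredients are borrowed. The use of hidden selector bits and Hellinger distance follows \cite{baryossef}. Disguising one input among samples like it is an idea from \cite{drucker}. Truncation of likelihood ratios and the product structure of transcripts are used as in \cite{zhang,braverman}. The new step is a recursion that draws the recycled messages from traffic that has already been diluted, so that they carry little information themselves. The contributions are as follows.
\begin{enumerate}
\item An information bound is proved for arbitrary filters (Theorem~\ref{th:info}). In a sufficiently large team, each flooding period can be limited to the information of $O(b\log^2N)$ sensors. The schedule is fixed in advance, undirected and always connected, and every UAV knows its neighbors before it transmits.
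\item The minimax error for a target with bounded acceleration is determined up to logarithmic factors, under the conditions listed in the abstract (Theorems~\ref{th:upper} and~\ref{th:lower}). In this worst case, consensus and Kalman fusion improve on relaying local averages by at most those factors.
\item Even if every UAV holds a measurement, centralized accuracy can require $N^{1/2-o(1)}$ steps with $N^{o(1)}$-bit messages, on networks whose flooding time is known to be $O(\log^2N)$ (Theorem~\ref{th:all}).
\end{enumerate}

Section~\ref{sec:pre} states the problem. Section~\ref{sec:est} gives the relay filter, and Section~\ref{sec:occ} constructs the occlusion pattern. Both are analyzed in Section~\ref{sec:ana}, and Section~\ref{sec:con} concludes the paper.

\section{PRELIMINARIES}\label{sec:pre}

\emph{Notations:} $\log$ has base two. Mutual information $I$ and divergence $\KL$ are in nats. For laws on a finite set, $\He(P,Q)\triangleq\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The letters $c,C$ denote positive absolute constants that may change between lines.

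\subsection{Graphs and Occlusion}

At step $k\ge1$, the UAVs $\mathcal V=\{1,\dots,N\}$ have a set $\mathcal E_k$ of undirected links, and those in $\mathcal S_k\subseteq\mathcal V$ see the target. The sequence $(\mathcal E_k,\mathcal S_k)$ is the \emph{schedule}. It is unknown to the UAVs and does not depend on their noise or messages.

\begin{assumption}\label{as:graph}
Every graph $(\mathcal V,\mathcal E_k)$ is connected. For all $i,j\in\mathcal V$ and $k\ge0$, there is a sequence $i=i_0,\dots,i_D=j$ such that, for each $l$, either $i_l=i_{l-1}$ or $(i_{l-1},i_l)\in\mathcal E_{k+l}$.
\end{assumption}

\begin{assumption}\label{as:sight}
For all $k\ge0$, $|\mathcal S_{k+1}\cap\dots\cap\mathcal S_{k+g}|\ge n$.
\end{assumption}

\subsection{System Dynamics and Measurements}

As in \cite{source}, the target is a planar double integrator with sampling interval $T$ and an unknown input of norm at most $U_0$. Equivalently,
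\begin{equation}\label{eq:target}
\|\bp_{0,k+1}-2\bp_{0,k}+\bp_{0,k-1}\|\le a\triangleq T^2U_0 .
\end{equation}
Write $\bp_{ij,k}=\bp_{i,k}-\bp_{j,k}$. The UAV paths do not depend on the filter. They satisfy $\|\bp_{i0,k}\|\le2\rho$ and $\|\bp_{i,k+1}-\bp_{i,k}\|\le2\rho$, where $\rho$ is the formation radius. All lower bounds use the circular formation
\begin{equation}\label{eq:circle}
\bp_{i,k}=\rho\begin{bmatrix}\cos\theta_{i,k}\\ \sin\theta_{i,k}\end{bmatrix},\qquad \theta_{i,k}=k\Delta\theta+\frac{2\pi i}{N},
\end{equation}
with $\Delta\theta/\pi$ irrational. They hold even if these paths are known.

Each $i\in\mathcal S_k$ measures $\bp_{i0,k}$ with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate. The local frames share an orientation. Every UAV knows its own displacements and the relative positions of its current neighbors.

\subsection{Filters and Minimax Error}

In each step of a \emph{$b$-bit filter}, a UAV obtains its measurements and the identities of its neighbors. It then sends each neighbor a string of $b$ bits, receives their strings, and outputs an estimate $\hat\bp_{i0,k}$. Its \emph{view} is everything it has observed, including a shared random seed. Messages and estimates are arbitrary measurable functions of the view, the UAV's identity, and the model parameters. Memory and computation are unlimited.

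A \emph{scenario} consists of a schedule and paths that satisfy the conditions above. The best uniform ultimate bound is
\[
e^*\triangleq\inf_{\text{filters}}\ \limsup_{k\to\infty}\ \sup_{\text{scenarios}}\ \max_i\big(\E\|\hat\bp_{i0,k}-\bp_{i0,k}\|^2\big)^{1/2}.
\]
For $\kappa>0$, define
\begin{equation}\label{eq:H}
H(\kappa)\triangleq\max\Big\{D,\Big(\frac{\sigma^2}{a^2n}\Big)^{\frac15},\Big(\frac{\sigma^2D}{a^2\kappa g}\Big)^{\frac15},\Big(\frac{\sigma^2D}{a^2\kappa}\Big)^{\frac16}\Big\}.
\end{equation}
The expression in the abstract lies between $aH(b)^2$ and $4aH(b)^2$.

\section{STATE ESTIMATION}\label{sec:est}

The relay filter has an integer parameter $\kappa\ge1$. Put $\bar H=D\lceil H(\kappa)/D\rceil$ and $h=\min\{g,\bar H\}$. Time is divided into windows of $\bar H$ steps, and each window contains $\lfloor\bar H/h\rfloor$ disjoint intervals of $h$ steps.

1) \emph{Recording:} A UAV that sees the target throughout an interval averages the $h$ measured target positions. The resulting point is a \emph{record}, labeled by the interval and the UAV. It is stored relative to its holder, updated by odometry, and shifted by $\bp_{ij,k}$ when passed to a neighbor.

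2) \emph{Relaying:} The records of window $r$ are relayed during window $r+1$, in phases of $D$ steps. At each step, every UAV broadcasts the $\kappa$ unaccepted records with the smallest labels that it knows, or all of them if there are fewer. At the end of the phase, it accepts the $\kappa$ smallest. This is standard token flooding \cite{klo}. Transmitted coordinates are clipped to magnitude $6\rho\bar H+\sigma^2/a$ and rounded to multiples of $a$.

3) \emph{Prediction:} Let $\boldsymbol y_r$ be the mean of the accepted records of window $r$, and let $t_r$ be their mean measurement time. At step $k$ of window $r+2$, the target position is estimated in the local frame by
\begin{equation}\label{eq:pred}
\boldsymbol y_r+\frac{k-t_r}{t_r-t_{r-2}}(\boldsymbol y_r-\boldsymbol y_{r-2}).
\end{equation}

Since $\bar H\le2D(1+\sigma/a)$, a labeled record fits in
\begin{equation}\label{eq:w}
w\triangleq\big\lceil C_0\log\big(ND(2+(\rho+\sigma)/a)\big)\big\rceil
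\end{equation}
bits, for an absolute constant $C_0$.

\section{OCCLUSION PATTERN DESIGN}\label{sec:occ}

This section defines the random links used in the lower bounds. Fix integers $d,L,R\ge1$, put $\lambda=dL$ and $m=2^\lambda$, and fix an integer $\tau\ge8\lambda^2$. An \emph{epoch} consists of $R$ periods of $\tau$ steps. Outside the epoch, the graph is complete.

\subsection{Background Links}

At the start of the epoch, the team is split into $m$ \emph{squads}, which may be empty, and a \emph{reserve}. One reserve UAV is the \emph{hub}. The others wait until they are \emph{called}. A called UAV joins a squad at the end of that step and stays there. The step and the role for which a UAV is called are not random. At every step, the following links are present.
\begin{itemize}
\item The hub is linked to all waiting UAVs.
\item Each UAV called at this step is linked to its own preassigned \emph{spacer}. The spacer is a reserve UAV that is also linked to the hub, and it then joins the same squad.
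\item For each squad, a \emph{buffer} is called. It is linked to all members of that squad that have no working link at this step.
\end{itemize}

\subsection{Working Links}

The first step of a period has no working links. In the second, the first step's buffer of squad $\ell$ is linked to a newly called \emph{speaker}, which joins squad $\ell$ and takes \emph{position} $\ell$. From then on there are $m$ current speakers, one per position and one per squad. The \emph{message} $M_u$ at position $u$ is the string that its speaker received over its working link when it was called.

Next come $L$ \emph{stages}, with $s=1,2,4,\dots,2^{L-1}$ in turn. Each stage has \emph{layers} $t=1,\dots,d$. For $0\le t\le d$, split the positions into consecutive intervals of length $m(2s)^{t-d}$, called $t$-cells. For $t\ge1$, a $t$-cell consists of $2s$ cells of level $t-1$. These subcells are labeled $(\alpha,x)$, where $\alpha\in\{1,\dots,s\}$ is a \emph{slot} and $x\in\{0,1\}$. Layer $t$ performs the following operations in all $t$-cells $\mathcal C$, simultaneously and independently.

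1) \emph{Drawing:} Choose a uniform \emph{representative} position in each subcell and a uniform permutation $\pi$ of $\mathcal C$. Choose fair \emph{selector} bits $\chi_{v,\alpha}$ for all $v\in\mathcal C$ and all slots $\alpha$.

2) \emph{Spreading:} Each speaker $u$ is the root of a complete binary tree with leaves labeled by $\mathcal C$. If $u$ is a representative, all nodes of its tree are \emph{active}. Otherwise only the path to leaf $\pi^{-1}(u)$ is active. In the $l$th of $\log|\mathcal C|$ steps, every active node of depth $l-1$ is linked to both of its children. These children are \emph{relays} called at that step. Their number is not random, and they are assigned in uniformly random order from a list reserved for this cell and step. Other tree nodes are not used.

3) \emph{Collecting:} For each $v\in\mathcal C$, a \emph{collector} is called and linked to one leaf labeled $v$ per slot. Let $\pi(v)$ lie in subcell $(J,x)$. Slot $J$ uses the tree of $\pi(v)$. Every other slot $\alpha$ uses the tree of the representative of $(\alpha,\chi_{v,\alpha})$.

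4) \emph{Passing:} In the next step, collector $v$ is linked to a newly called speaker, which takes position $v$.

Collector $v$, the new speaker $v$, and the leaves labeled $v$ in the representatives' trees join the squad of speaker $\pi(v)$. All other relays join the squad of their root. After the last stage, the speakers are linked to the hub for one step. The rest of the period has no working links.

The $2s$ \emph{candidates} of collector $v$ are $\pi(v)$, for its own subcell, and the representatives of the other subcells. Let $\omega_v$ list, by subcell, the relays on the path from each candidate to leaf $v$, together with their siblings. These paths lie in distinct trees. Hence the law of $\omega_v$ does not depend on $\pi$ or on the representatives.

\begin{remark}
Only slot $J$ carries the squad's own data, and the collector cannot identify that slot. The trees prevent a speaker from learning that it is a representative by counting its neighbors.
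\end{remark}

\begin{lemma}\label{le:valid}
A reserve of $3m^{1+1/d}R\tau$ UAVs suffices. Every realization satisfies Assumption~\ref{as:graph} for $D\ge2\tau$.
\end{lemma}
\begin{proof}
A period has $\lambda$ layers of at most $\lambda+2$ steps. Since $\lambda(\lambda+2)+5\le\tau$, at least two steps follow the link to the hub. A layer calls at most $m(4s+2\lambda+2)$ UAVs, where $2\le2s\le m^{1/d}$. Thus a period calls at most
\[
m\tau+m+\lambda m(2m^{1/d}+2\lambda+2)\le1.1\,m^{1+1/d}\tau
\]
UAVs. Adding the spacers and the hub gives the count.

Every squad member is linked to the hub or to a UAV being called. The latter reaches the hub through its spacer, so each graph is connected.

After the first step of a period, the information of any UAV can be at the hub or at a buffer. From a buffer it follows that squad's speakers to the hub. In the next step the hub reaches all waiting UAVs, and in the following step the new buffers reach all squad members. Finally, any $2\tau$ consecutive steps contain a full period or a step with the complete graph.
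\end{proof}

\subsection{Realization by Static Obstacles}

Any single graph can be realized by blocking segments with small obstacles \cite{alpert}. Rotation allows one static environment to realize a whole schedule.

\begin{lemma}\label{le:obst}
Let the UAVs follow \eqref{eq:circle} over a finite horizon. Consider two target paths that stay within $3\rho/4$ of the origin and are never on a chord between two simultaneous UAV positions. For any schedule, there are finitely many fixed discs that block exactly the absent links and sight lines, for both target paths.
\end{lemma}
\begin{proof}
All points $\bp_{i,k}$ are distinct. Therefore two of the segments can be collinear only if both are sight lines. They then start at the same UAV position and have the same status, or they start at opposite ends of a chord. In the second case, neither contains the part of the other near the circle. Hence each segment to be blocked has a point of radius between $3\rho/4$ and $\rho$ that lies on none of the finitely many segments to be kept. Place a sufficiently small disc there.
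\end{proof}

The chord condition is ensured by a small generic translation of both target paths. This is assumed below.

\section{THEORETICAL ANALYSIS}\label{sec:ana}

The relay filter is analyzed first. The information bound is then proved and applied to moving and stationary targets. The following inequalities are needed. Here $K_y$ is the law of a finite-valued output $Z$ given the input $y$, and $K_*$ is any fixed law.

\begin{lemma}\label{le:ineq}
(a) If the input $X$ is a fair bit, then $\He(K_0,K_1)\le4I(X;Z)$.

(b) If the input $Y$ takes at most $4^b$ values and $b\ge2$, then
\[
I(Y;Z)\le12b\,\E\He(K_Y,K_*)+4^{-b}.
\]

(c) Let the input $W$ have law $P_0$ or $P_1$, with $|dP_0/dP_1-1|\le\varepsilon\le\frac12$. Then $\KL(P_1\|P_0)\le2\varepsilon^2$, and the output laws satisfy
\[
\KL(Q_1\|Q_0)\le16\varepsilon^2\,\E_{P_1}\He(K_W,K_*).
\]
\end{lemma}
\begin{proof}
Let $\bar K$ be the law of $Z$. Part (a) follows from $\He(K_x,\bar K)\le\KL(K_x\|\bar K)$ and the triangle inequality for $\sqrt{\He}$.

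For (b), use $x\ln x-x+1\le(2+\ln\max\{x,1\})(\sqrt x-1)^2$; see \cite{yang}. Since $K_y\le\bar K/\Pr(y)$, it gives $\KL(K_y\|\bar K)\le6b\He(K_y,\bar K)$ whenever $\Pr(y)\ge2^{-6b}$. The other values contribute at most
\[
\sum\Pr(y)\ln\frac1{\Pr(y)}\le4^b2^{-6b}\,6b\ln2\le4^{-b}.
\]
For an independent copy $Y'$, convexity and the minimizing property of the mean give
\[
\E\He(K_Y,\bar K)\le\E\He(K_Y,K_{Y'})\le2\E\He(K_Y,K_*).
\]

For (c), let $\phi=dP_0/dP_1$, and let $W,W'$ be independent with law $P_1$. Then $\KL(P_1\|P_0)\le\E[(\phi-1)^2/\phi]\le2\varepsilon^2$. Since $\E\phi=1$,
\[
Q_0(z)-Q_1(z)=\E\big[(\phi(W)-1)(K_W(z)-K_{W'}(z))\big].
\]
Factoring the difference and applying Cauchy--Schwarz yields
\[
(Q_0(z)-Q_1(z))^2\le8\varepsilon^2Q_1(z)\,\E\big(\sqrt{K_W(z)}-\sqrt{K_*(z)}\big)^2.
\]
Now use $\KL(Q_1\|Q_0)\le\sum(Q_0-Q_1)^2/Q_0$ and $Q_0\ge Q_1/2$.
\end{proof}

\subsection{Error Analysis of the Relay Filter}

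\begin{theorem}\label{th:upper}
Let $b\ge w$ and $\kappa=\lfloor b/w\rfloor$. In every scenario, the relay filter gives every UAV a root-mean-square error of at most $CaH(b/w)^2$ at all steps $k>4\bar H$.
\end{theorem}
\begin{proof}
In a phase, each of the $\kappa$ smallest unaccepted records is forwarded by every UAV that knows it. By Assumption~\ref{as:graph}, all UAVs accept the same records. This choice does not depend on the noise. By Assumption~\ref{as:sight}, the number $\nu$ accepted per window satisfies
\[
\nu h\ge\min\{n\bar H/2,\ \kappa\bar Hh/D\}\ge\sigma^2/(2a^2\bar H^4),
\]
where the second inequality follows from \eqref{eq:H}. Before quantization, the noise in $\boldsymbol y_r$ therefore has root-mean-square norm at most $2a\bar H^2$.

The absolute values of the coefficients in \eqref{eq:pred} sum to at most $7$, and \eqref{eq:pred} is exact for affine paths. By \eqref{eq:target}, the target stays within $Ca\bar H^2$ of an affine path during the five windows involved. Hence the bias is at most $Ca\bar H^2$.

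It remains to treat quantization. The noise-free value of a record is within $6\rho\bar H$ of any UAV that transmits it. Let $\xi$ be one coordinate of its noise, and let $\tilde\xi$ be $\xi$ clipped to magnitude $\sigma^2/a$. The value with noise $\tilde\xi$ lies in every clipping interval, so clipping never increases the distance from it. A record makes at most $\bar H$ hops. Thus quantization changes the coordinate by at most $2|\xi-\tilde\xi|+a\bar H$. Finally, $|\xi-\tilde\xi|\le a\xi^2/\sigma^2$ has root-mean-square value at most $\sqrt3a$, and $\bar H\le CH(b/w)$.
\end{proof}

\begin{remark}
If each displacement and relative position has an error of at most $\eta$, the same argument adds $C\bar H\eta$ to the bound.
\end{remark}

\subsection{Information Analysis of the Occlusion Pattern}

Fix a $b$-bit filter with $b\ge\max\{\lambda,2\}$ and fix the sets $\mathcal S_k$. Draw the links as in Section~\ref{sec:occ}.

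The \emph{wiring} of a stage consists of the representatives, permutations, and relay orders of all its layers. A squad is \emph{exposed} in a stage if one of its speakers is a representative in that stage. Attribute each collector's selectors to the squad that it joins. They can then be drawn in advance, independently of the wiring. Let $W_\ell$ consist of all selectors of squad $\ell$ and all measurements taken in the epoch by its initial members.

The analysis reveals a \emph{transcript} $\Pi$, which grows as follows.
\begin{enumerate}
\item[T1)] Initially it contains the seed, all measurements before the epoch, and all measurements of the initial reserve during the epoch.
\item[T2)] At the start of each stage, the wiring is appended. For each exposed squad, its current message and its selectors for this stage are then appended.
\item[T3)] After the last stage of each period, all $m$ current messages are appended.
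\end{enumerate}
The \emph{base} consists of T1 and the items T3 revealed so far.

\begin{lemma}\label{le:trans}
(a) The new message at position $v$ in a layer is $f(v,\omega_v,Y_1,\dots,Y_s)$. Here $Y_\alpha=(u,M_u)$ for the speaker $u$ that feeds slot $\alpha$, and $f$ depends only on the layer and the base.

(b) The view of a reserve UAV is a function of $\Pi$. The view of a member of squad $\ell$ is a function of $(\Pi,W_\ell)$.

(c) Given any initial part of $\Pi$, the $W_\ell$ are independent. Each has its prior law restricted to a set that does not depend on the target path. This holds for any product prior on the $W_\ell$.
\end{lemma}
\begin{proof}
The hub, the waiting UAVs, and the current spacers have nonrandom neighbors. A spacer transmits before it hears its partner, and then leaves the reserve. The only other senders to the hub are the final speakers, whose views are determined by the base and their messages. By induction on time, the view of every reserve UAV is a function of the base.

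Between being called and passing on its string, a speaker, active relay, or collector has only its spacer and its working links as neighbors. Following the strings down the trees proves (a). Induction on the layers now shows that all messages of exposed squads in a stage are functions of $\Pi$. These include the messages of all representatives.

The neighbors of a member of squad $\ell$ are determined by the wirings and that squad's selectors. Count a newly called UAV, other than a spacer, as a member of the squad that it joins. A link that leaves the squad then ends at the hub or a spacer, or joins a leaf to its parent in a representative's tree. Strings received on such links are functions of $\Pi$. Induction on time proves (b).

The wirings are independent of all other variables. Every other item after T1 is a function of the preceding transcript and of one $W_\ell$, where $\ell$ is determined by that transcript. Conditioning on this item restricts only that $W_\ell$, which proves (c).
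\end{proof}

Follow one squad through a stage. Hold fixed its positions, its lists $\omega_v$, and the position--message pairs of the representatives outside its slot in every layer. In the first layer, its slot $J$ has two candidates. For $x\in\{0,1\}$, let $K^x$ be the law of the final message when the pair of candidate $(J,x)$ is fed into this route, with fresh fair selectors in each layer. One of these two laws uses the squad's actual message. The other uses only messages of representatives.

\begin{lemma}\label{le:dilute}
Fix the base and all messages at the start of a stage. On average over the wiring, the selectors, and a uniformly chosen squad,
\[
\E\He(K^0,K^1)\le\tfrac1{12}(48b/s)^d .
\]
\end{lemma}
\begin{proof}
For a given $t$-cell, choose a uniform position $v$ in it after layer $t$. Put $Y^{(t)}=(v,M_v)$, which takes at most $m2^b\le4^b$ values. Let $\pi(v)$ lie in subcell $(J,x)$. Let $Y_{\alpha,0},Y_{\alpha,1}$ be the position--message pairs of the candidates in slot $\alpha$, and set
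\begin{align*}
F&=\big(v,\omega_v,(Y_{\alpha,0},Y_{\alpha,1})_{\alpha\le s}\big),\\
G&=\big(v,\omega_v,J,x,(Y_{\alpha,0},Y_{\alpha,1})_{\alpha\ne J}\big).
\end{align*}
For $t=1$, put $X=x$ and $\Gamma_1=(F,J)$. For $t>1$, take $X$, $\Gamma_{t-1}$, and $Y^{(t-1)}$ from position $\pi(v)$ in its subcell, and put $\Gamma_t=(\Gamma_{t-1},G)$. The claim is that, for every channel from $Y^{(t)}$ to a finite-valued $Z$,
\begin{equation}\label{eq:claim}
I(X;Z|\Gamma_t)\le\frac1s\Big(\frac{48b}{s}\Big)^{t-1}\Big[I(Y^{(t)};Z)+\frac{s^{t-1}}{4^b}\Big].
\end{equation}

Define $\chi_J=x$ and $\chi_\alpha=\chi_{v,\alpha}$ for $\alpha\ne J$. Whatever $(J,x)$ is, the candidates are independent uniform positions in their subcells. Hence $F$, $\chi$, and $J$ are independent, and $\chi$ and $J$ are uniform. By Lemma~\ref{le:trans}(a), $Y^{(t)}$ is a function of $(F,\chi)$. Therefore
\begin{equation}\label{eq:slot}
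\begin{aligned}
I(x;Z|F,J)&=\frac1s\sum_\alpha I(\chi_\alpha;Z|F)\\
&\le\frac1sI(\chi;Z|F)\le\frac1sI(Y^{(t)};Z).
\end{aligned}
\end{equation}
This proves \eqref{eq:claim} for $t=1$.

Let $t>1$. Different subcells have used independent randomness in this stage. Given $G$, the triple $(X,\Gamma_{t-1},Y^{(t-1)})$ thus has the law defined for subcell $(J,x)$. Moreover, $Z$ is obtained from $Y^{(t-1)}=Y_{J,x}$ through a channel $K$, which feeds a pair into slot $J$ and draws the other selectors.

Given $G$, the pair $Y_{J,1-x}$ is independent of $Y_{J,x}$. Apply Lemma~\ref{le:ineq}(b) with $K_*=K_{Y_{J,1-x}}$, then Lemma~\ref{le:ineq}(a) and \eqref{eq:slot}:
\begin{align*}
I(Y^{(t-1)};Z|G)&\le12b\,\E\He(K_{Y_{J,0}},K_{Y_{J,1}})+4^{-b}\\
&\le\frac{48b}{s}I(Y^{(t)};Z)+4^{-b}.
\end{align*}
Apply the induction hypothesis for each value of $G$, average, and insert this bound. Since $s(1+s^{t-2})/(48b)\le s^{t-1}$, this proves \eqref{eq:claim}.

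Finally, take $t=d$ and $Z=M_v$. The bracket in \eqref{eq:claim} is at most $b\ln2+m4^{-b}\le b$. Given $\Gamma_d$, the bit $X$ is fair and $Z$ has law $K^X$. Lemma~\ref{le:ineq}(a) completes the proof.
\end{proof}

Consider two target paths $\bp^0_{0,k}$ and $\bp^1_{0,k}$ that agree at all steps before the epoch. The \emph{energy} of a set $\mathcal A$ of UAVs is
\[
\frac1{\sigma^2}\sum_{k\text{ in the epoch}}|\mathcal A\cap\mathcal S_k|\,\|\bp^1_{0,k}-\bp^0_{0,k}\|^2 .
\]

\begin{theorem}\label{th:info}
Let $b\ge\max\{\lambda,2\}$. Suppose the initial reserve has at least $3m^{1+1/d}R\tau$ members and energy at most $1/10$. Suppose each initial squad has energy at most $\mu^2$, where
\begin{equation}\label{eq:small}
\mu^2(200b)^dR\lambda^2\le10^{-4}.
\end{equation}
Then, for every $b$-bit filter and every UAV, the two laws of its view at the end of the epoch have total variation distance at most $1/2$.

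If the paths are then a distance $\delta$ apart, some fixed realization of the schedule and one of the two paths give this UAV a root-mean-square error of at least $\delta/3$.
\end{theorem}
\begin{proof}
1) \emph{Truncation:} For a squad of energy $\mu_\ell^2>0$, the log-likelihood ratio of its measurements is $\mu_\ell\xi_\ell$, where $\xi_\ell\sim\mathcal N(\pm\mu_\ell/2,1)$ under the two paths. Condition every such squad on $|\xi_\ell|\le4\sqrt\lambda$. This changes each joint law by at most $2me^{-6\lambda}\le0.01$ in total variation.

Each of these events has the same probability under both paths. After conditioning, the $W_\ell$ are therefore independent with likelihood ratios in $[e^{-4\mu\sqrt\lambda},e^{4\mu\sqrt\lambda}]$. By Lemma~\ref{le:trans}(c), their ratios given any part of the transcript lie in $[e^{-8\mu\sqrt\lambda},e^{8\mu\sqrt\lambda}]$. Hence Lemma~\ref{le:ineq}(c) applies with $\varepsilon=10\mu\sqrt\lambda\le0.1$. Expectations below are taken under path $1$.

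2) \emph{One stage:} Condition on the transcript after item T2 of a stage. Let $\gamma_\ell$ be the divergence between the two conditional laws of the message of squad $\ell$ at the end of that stage.

If the squad is exposed, then $\gamma_\ell=0$. Otherwise its selectors for this stage are still fair and independent of the transcript and of the rest of $W_\ell$. Given that rest, its final message has one of the laws $K^0,K^1$. The other law is determined by the transcript and can serve as $K_*$.

The wiring and selectors of a stage are independent of the base and of the messages at its start. Lemmas~\ref{le:ineq}(c) and~\ref{le:dilute} thus give
\begin{equation}\label{eq:avg}
\frac1m\sum_\ell\E\gamma_\ell\le2\varepsilon^2(48b/s)^d .
\end{equation}

3) \emph{Summation:} Apply the chain rule to the transcript. Item T1 contributes at most $1/20$. Wirings and fresh selectors contribute nothing. By Lemma~\ref{le:trans}(c), the contributions of messages from different squads add.

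In a stage with parameter $s$, a squad is exposed with conditional probability at most
\[
\sum_{t=1}^d\frac{(2s)^{d-t+1}}{m}\le\frac{2(2s)^d}{m},
\]
whatever the past. The first stage of a period therefore contributes at most $4\cdot2^d\varepsilon^2$. The output of a stage with parameter $s$ is revealed, if at all, in the next stage, whose parameter is $2s$. By \eqref{eq:avg}, it contributes at most
\[
2(4s)^d\cdot2\varepsilon^2(48b/s)^d=4(192b)^d\varepsilon^2 .
\]
The same bound covers T3, because $m=(2s)^d$ in the last stage.

At the end, append $W_\ell$ for the squad, if any, that contains the UAV in question. This costs at most $2\varepsilon^2$ and determines its view by Lemma~\ref{le:trans}(b). By \eqref{eq:small}, the total divergence is at most
\[
\tfrac1{20}+5RL(200b)^d\varepsilon^2\le\tfrac1{10}.
\]
Pinsker's inequality bounds the original total variation distance by $\sqrt{1/20}+0.02<1/2$.

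4) \emph{Estimation:} The squared distances from any estimate to the two target positions sum to at least $\delta^2/2$. The two laws of the view overlap in mass at least $1/2$, so one mean square error is at least $\delta^2/8$. This error is an average over schedules drawn independently of the noise and the seed. Some fixed schedule therefore has an error at least as large.
\end{proof}

\begin{remark}
If every squad has energy $\mu^2$, a fusion center separates the paths once $m\mu^2$ is a large constant. For $d=1$, condition \eqref{eq:small} replaces $m$ by a multiple of $bR\log^2m$. A larger $d$ weakens the dependence on $b$ but requires a smaller reserve.
\end{remark}

\subsection{Target Tracking Analysis at a Varying Velocity}

\begin{theorem}\label{th:lower}
Put $H=H(b\log^2N)$, and suppose
\[
b\ge\log N,\quad D\ge16\log^2N,\quad \rho\ge aH^2,\quad N\ge100n^2H^3 .
\]
Then $e^*\ge caH^2$. If also $b\ge w$, then
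\begin{equation}\label{eq:main}
c\,aH(b\log^2N)^2\le e^*\le C\,aH(b/w)^2,
\end{equation}
and the two sides differ by a factor of at most $C(w\log^2N)^{2/5}$. The lower bound holds for the formation \eqref{eq:circle}, with occlusion caused by fixed discs up to the step at which the error is measured.
\end{theorem}
\begin{proof}
Let $c_0=1/4000$ and $\delta=c_0aH^2$. Path $0$ rests near the origin. Path $1$ agrees with it until step $k_0$, moves a distance $\delta$ along a line during $H'$ steps, and then rests. The integer $H'\in[H/2,2H]$ is chosen below. The displacement is $\delta(3y^2-2y^3)$ with $y=(k-k_0)/H'$, so its second differences are at most $6\delta/H'^2\le a$.

Outside these $H'$ steps, the graph is complete and every UAV sees the target. Since $k_0$ is arbitrary, it suffices to force an error of $\delta/3$ at step $k_0+H'$. There are three cases, according to the term that attains the maximum in \eqref{eq:H}.

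1) \emph{First term:} Take $H'=D-1$. During the maneuver, let the graph be a fixed path, and let only the $n$ UAVs at one end see the target. Both assumptions hold. Since $N-n\ge D$, the UAV at the other end has the same law of its view under both target paths. Part 4 of the preceding proof gives the bound.

2) \emph{Second term:} Take $H'=\lceil H\rceil$ and the complete graph, and let only $n$ fixed UAVs see the maneuver. The divergence of all measurements is at most $nH'\delta^2/(2\sigma^2)\le c_0^2$. Pinsker's inequality and the same argument apply.

3) \emph{Third or fourth term:} In either case,
\begin{equation}\label{eq:case}
a^2H^4\,b\log^2N\,\frac HD\min\{g,H\}\le\sigma^2 .
\end{equation}
Use an epoch with $d=1$, $\tau=\lfloor D/2\rfloor$, $R=\lceil H/\tau\rceil\le4H/D$, and $H'=R\tau$.

Form $\lceil H'/g\rceil$ batches of $n$ UAVs, numbered from $0$. Batch $l$ sees the target at those steps of the epoch whose numbers lie in $(lg,(l+2)g]$. Nobody else sees it during the epoch. This satisfies Assumption~\ref{as:sight}.

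Make each of these UAVs a squad, and add empty squads until $m\ge2$ is a power of two. Then $m\le4nH$, $\lambda\le\log N$, and $\tau\ge8\lambda^2$. The remaining UAVs form a reserve of zero energy. It is large enough, since $3m^2R\tau\le96n^2H^3$. Lemma~\ref{le:valid} gives Assumption~\ref{as:graph}.

Each squad has energy at most $\mu^2=2\min\{g,H\}\delta^2/\sigma^2$. By \eqref{eq:case},
\[
200\mu^2bR\lambda^2\le1600c_0^2=10^{-4},
\]
so Theorem~\ref{th:info} applies.

Lemma~\ref{le:obst} realizes each case with fixed discs. Theorem~\ref{th:upper} gives the upper bound, and the ratio follows from \eqref{eq:H}.
\end{proof}

\begin{remark}
The loss is caused by not knowing the schedule. With a known schedule, records can be summed along merging paths to one UAV, which floods the result. This removes the last two terms of \eqref{eq:H}, using $O(w)$ bits per message.

For example, let $N=n^3$ and $\rho=\sigma=a\sqrt n$, and let $D$ and $b$ be sufficiently large multiples of $\log^2N$. Up to logarithmic factors, an error of order $a$ is attainable with a known schedule. With an unknown schedule, the error is at least $an^{1/3}$ for every $g$.
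\end{remark}

\subsection{Analysis When Every UAV Sees the Target}

The preceding construction occludes most of the team. The next result gives every UAV a measurement. Assumption~\ref{as:sight} is replaced by $\mathcal S_1=\mathcal V$ and $\mathcal S_k=\emptyset$ for $k>1$. A fusion center then attains the error $\sigma\sqrt{2/N}$.

\begin{theorem}\label{th:all}
Let $N\ge4$, $b\ge\log N$, $D\ge16\log^2N$, and $\rho\ge100\sigma$. Let the UAVs follow \eqref{eq:circle} around a stationary target within $\rho/2$ of the origin. Suppose a $b$-bit filter gives a designated UAV a root-mean-square error of at most $10\sigma/\sqrt N$ at step $k$, for all such targets and all links satisfying Assumption~\ref{as:graph}. Then
\begin{equation}\label{eq:sqrt}
k+D\ge\sqrt{ND}\;2^{-C\sqrt{\log N\log b}} .
\end{equation}
\end{theorem}
\begin{proof}
Put $\tau=\lfloor D/2\rfloor$ and $R=\lceil k/\tau\rceil$, so that $k+D\ge RD/3$. Assume $b\le N$ and $R\le N$, since otherwise \eqref{eq:sqrt} is immediate.

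Let $d=\lceil\sqrt{\log N/\log b}\rceil$. Let $m$ be the least power of $2^d$ that is at least $10^8(200b)^dR\log^2N$. Then $m\le Rb^{Cd}$. Take two target positions at distance $\delta=40\sigma/\sqrt N$, and start the epoch at step $1$. Each UAV has energy $1600/N$.

Suppose that $3m^{1+1/d}R\tau\le N/16000$. A reserve of $3m^{1+1/d}R\tau$ UAVs then has energy at most $1/10$, and $\lambda\le\log N$. Divide the other UAVs into $m$ squads of at most $2N/m$ members. Condition \eqref{eq:small} holds with $\mu^2=3200/m$. The view at step $k$ is part of the final view. Hence Theorem~\ref{th:info} forces an error of at least $\delta/3>10\sigma/\sqrt N$, a contradiction.

Consequently,
\[
cN\le m^{1+1/d}RD\le R^2D\,N^{1/d}\,b^{C(d+1)} .
\]
By the choice of $d$, the last two factors are at most $2^{C\sqrt{\log N\log b}}$. Solving for $RD$ proves \eqref{eq:sqrt}.
\end{proof}

\begin{remark}
The two positions can be distinguished from the average of the measurements, each clipped and rounded to $O(\log N)$ bits. Thus \eqref{eq:sqrt} also holds for every algorithm that computes the average of $N$ integers of $O(\log N)$ bits with probability at least $0.9$. Their maximum is found in $D$ steps with $O(\log N)$-bit messages.
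\end{remark}

\section{CONCLUSION}\label{sec:con}

This paper determined, up to logarithmic factors and under the conditions of Theorem~\ref{th:lower}, the minimax tracking error of a large formation with short messages and unknown occlusion. The error has a floor that more observers do not remove, and relaying local averages attains it. The worst case can be produced by a static environment, because rotation turns fixed obstacles into an arbitrary schedule of links.

The lower bounds use large teams and many small, specially placed obstacles. They do not describe a few UAVs in typical clutter, or vehicles that map obstacles and steer to preserve their links. Those settings, the minimax error below the stated team size, and the remaining logarithmic gap are not resolved here.

\end{document}
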